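\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathrm{F}}

\begin{document}

\title{A short proof of minimaxity for matrix norm shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Matsuda and Komaki proved that certain estimators of a normal mean matrix
built from the Schatten norm are minimax, and that the corresponding priors are
superharmonic. We give a short proof of both results for their full parameter
ranges. The central estimate, originally obtained through a chain of five
lemmas, reduces to Jensen's inequality when the $p$th powers of the singular
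values are taken as variables. A short argument with Euler's identity also gives
their theorem on the estimator with a data-dependent shrinkage coefficient,
under a weaker dimension condition when $p>1$.
\end{abstract}

\section{Introduction}

Let $n\ge m$, and let $X$ be an $n\times m$ random matrix with independent
entries $X_{ij}\sim\mathrm{N}(M_{ij},1)$. The mean $M$ is to be estimated, and
an estimator $\hat M$ is judged by its risk $\mathrm{E}_M\|\hat M-M\|_\F^2$.
The estimator $X$ is minimax with constant risk $nm$, so proving minimaxity
means bounding the risk by $nm$ for all $M$.

The classical improvements on $X$ are those of \citet{JS}, who shrink all
singular values by a common factor, and \citet{EM}, who shrink each one
separately. Their Bayesian counterparts are the superharmonic priors of
\citet{Stein74} and \citet{MK}. \citet{LMK} connected the two kinds of shrinkage
through the Schatten (quasi-)norm
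\[
\|X\|_p=\Big(\sum_{i=1}^m s_i^p\Big)^{1/p},\qquad 0<p\le2,
\]
where $s_1\ge\dots\ge s_m$ are the singular values of $X$. Put
\begin{equation}\label{cp}
c_p=\begin{cases}
nm-(1-p/2)m(m+1)-p, & 1\le p\le2,\\
nm-m(m+1)+(m-1)p, & 0<p<1.
\end{cases}
\end{equation}
Their main results say that $X-\alpha\nabla\log\|X\|_p$ is minimax for
$0\le\alpha\le2c_p$, and that $\|M\|_p^{-\alpha}$ is superharmonic for
$0\le\alpha\le c_p$.

The analogous estimator of a mean vector was treated by
\citet[Theorem~3]{ZH}, for whom one application of Chebyshev's sum inequality
was enough. For matrices the risk also contains the quotients
$(s_i^p-s_j^p)/(s_i^2-s_j^2)$, and the difficulty is to bound their sum from
below. The only earlier proof we know is that of \citet[Lemmas~1--5]{LMK}. It
establishes two one-variable inequalities by repeated differentiation, checks
that the array of quotients and its row sums are suitably ordered, and applies
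Chebyshev's inequality first within rows and then across rows.

In this note we bound the \emph{reciprocals} of the quotients instead. In the
variables $t_i=s_i^p$, each reciprocal is a constant times an average of
$t^{2/p-1}$, which is concave for $1\le p\le2$. Jensen's inequality then handles
all pairs at once, with no ordering and no auxiliary functions. This integral
form of the quotient is classical; it is familiar from the means of
\citet{Stolarsky}. We keep from \citet{LMK} the reduction to a scalar
inequality, the Chebyshev step that they share with \citet{ZH}, and the smoothing
$s_i^2\mapsto s_i^2+\epsilon$. They smooth only the prior. We smooth the
estimators too, which lets one calculation serve for all the theorems and
justifies the use of Stein's identity.

Section~\ref{sec:est} states the results on estimators and
Section~\ref{sec:prior} those on priors, with the theorems numbered as in
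\citet{LMK}. Section~\ref{sec:disc} comments on the constants. The Appendix
contains the proofs.

\section{Matrix norm shrinkage estimator}\label{sec:est}

Throughout, $0<p\le2$. Write $X=U\diag(s_i)V^\top$ with
$U^\top U=V^\top V=I_m$. Outside a set of Lebesgue measure zero, the $s_i$ are
positive and distinct. Gradient, divergence and Laplacian are taken with respect
to the $nm$ entries of the matrix. We use two standard identities.

\begin{proposition}[\citealp{Stein81}]\label{stein}
Let $g:\mathbb{R}^{n\times m}\to\mathbb{R}^{n\times m}$ be locally Lipschitz,
and suppose that $g$ and its first derivatives grow at most polynomially. Then
\[
\mathrm{E}_M\|X-g(X)-M\|_\F^2
=nm+\mathrm{E}_M\big[\|g(X)\|_\F^2-2\dv g(X)\big].
\]
\end{proposition}

\begin{proposition}[\citealp{Stein74,CST,MS}]\label{laplace}
Let $\Phi(X)=\sum_i f(s_i)$, where $f$ is smooth on $(0,\infty)$. Wherever the
$s_i$ are positive and distinct, $\nabla\Phi=U\diag(f'(s_i))V^\top$ and
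\[
\Delta\Phi=\sum_i f''(s_i)+(n-m)\sum_i\frac{f'(s_i)}{s_i}
+\sum_{i\ne j}\frac{s_if'(s_i)-s_jf'(s_j)}{s_i^2-s_j^2}.
\]
\end{proposition}

Here and below, $\sum_{i\ne j}$ runs over ordered pairs. The matrix norm
shrinkage estimator is
\[
\hat M_{p,\alpha}=X-\frac{\alpha}{\sum_j s_j^p}\,U\diag(s_i^{p-1})V^\top .
\]

\begin{theorem}[\citealp{LMK}]\label{minimax}
If $0\le\alpha\le2c_p$, then $\hat M_{p,\alpha}$ is minimax.
\end{theorem}

To describe a second estimator, and for use in all the proofs, put
$\kappa=n-m+p-1$ and define the following functions of $r\in(0,\infty)^m$:
\begin{equation}\label{ABCD}
\begin{gathered}
A=\sum_i r_i^p,\qquad B=\sum_i r_i^{p-2},\qquad C=\sum_i r_i^{2p-2},\\
K_{ij}=\frac{r_i^p-r_j^p}{r_i^2-r_j^2},\qquad
D=\kappa B+\sum_{i\ne j}K_{ij}.
\end{gathered}
\end{equation}
When $r_i=r_j$, the quotient $K_{ij}$ is defined by continuity. By choosing the
shrinkage coefficient to minimize an unbiased risk estimate, \citet{LMK} were
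led to
\[
\hat M_p^*=X-\frac{D(s)}{C(s)}\,U\diag(s_i^{p-1})V^\top .
\]

\begin{theorem}\label{sure}
If $n-m\ge5-3p+4(p-1)_+/m$, where $x_+=\max(x,0)$, then $\hat M_p^*$ is minimax.
\end{theorem}

For $p\le1$ this is Theorem~2 of \citet{LMK}. For $p>1$ they assume
$n-m\ge3-p+4(p-1)/m$, a threshold larger than ours by $2(p-1)$.

\section{Matrix norm shrinkage prior}\label{sec:prior}

The prior that corresponds to $\hat M_{p,\alpha}$ is
$\pi_{p,\alpha}(M)=\|M\|_p^{-\alpha}$. Since it need not be smooth or finite, we
use the definition from potential theory: a function with values in
$(-\infty,\infty]$ is superharmonic if it is lower semicontinuous, is not
identically $\infty$, and has average over each sphere at most its value at the
center.

\begin{theorem}[\citealp{LMK}]\label{harmonic}
If $0\le\alpha\le c_p$, then $\pi_{p,\alpha}$ is superharmonic.
\end{theorem}

Superharmonic priors yield minimax generalized Bayes estimators
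\citep{Stein74,Stein81}. They also yield minimax Bayesian predictive densities
for an independent copy of $X$ under Kullback--Leibler loss \citep{Komaki,GLX}.
We therefore recover the two corollaries of \citet{LMK}.

\begin{corollary}
If $0\le\alpha\le c_p$, then the generalized Bayes estimator and the Bayesian
predictive density based on $\pi_{p,\alpha}$ are both minimax.
\end{corollary}

\section{Discussion}\label{sec:disc}

The proof explains the two cases of \eqref{cp}. It uses the concavity of
$t^{2-2/p}$ and $t^{2/p-1}$, and both exponents lie in $[0,1]$ exactly when
$1\le p\le2$. In that range, equal singular values simultaneously maximize $C$
and minimize $D$ on each level set of $A$, and $c_p$ is the value of $AD/C-p$ at
such a point. For $p<1$ the constant $c_p$ makes no use of the terms $K_{ij}$.
\citet{LMK} observed that it is then not always optimal, and we do not determine
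the optimal range.

\appendix

\section{Technical Lemmas}

Chebyshev's sum inequality states that $m\sum_i x_iy_i\le\sum_i x_i\sum_i y_i$
for oppositely ordered sequences of length $m$. With $t_i=r_i^p$, the
fundamental theorem of calculus gives
\begin{equation}\label{integral}
\frac1{K_{ij}}=\frac{t_i^{2/p}-t_j^{2/p}}{t_i-t_j}
=\frac2p\int_0^1\{vt_i+(1-v)t_j\}^{2/p-1}\,\mathrm{d}v .
\end{equation}

\begin{lemma}\label{key}
If $c_p\ge0$, then $AD\ge(c_p+p)C$ on $(0,\infty)^m$.
\end{lemma}

\begin{proof}
By \eqref{cp}, $c_p+p$ equals $m\kappa$ for $p<1$ and $m\kappa+pm(m-1)/2$ for
$p\ge1$. In both cases $\kappa\ge0$, by hypothesis in the first and by $n\ge m$
in the second. Chebyshev's inequality gives $AB\ge mC$, and $K_{ij}>0$. So it
remains to show, for $1\le p\le2$ and $m\ge2$, that
\begin{equation}\label{pairs}
A\sum_{i\ne j}K_{ij}\ge\frac p2\,m(m-1)\,C .
\end{equation}
Both sides are homogeneous of degree $2p-2$ in $r$, so we may assume that the
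$t_i$ have mean $1$. For each $v$, the numbers $vt_i+(1-v)t_j$, $i\ne j$, then
have mean $1$ as well. Since $t^{2-2/p}$ and $t^{2/p-1}$ are concave, Jensen's
inequality and \eqref{integral} give
\[
C=\sum_i t_i^{2-2/p}\le m=A,
\qquad
\frac1{m(m-1)}\sum_{i\ne j}\frac1{K_{ij}}\le\frac2p .
\]
Thus the harmonic mean of the $K_{ij}$ is at least $p/2$, and hence so is their
arithmetic mean. Together with $A\ge C$, this proves \eqref{pairs}.
\end{proof}

From now on, fix $\epsilon>0$ and regard the quantities \eqref{ABCD} as
functions of $X$ by setting $r_i=(s_i^2+\epsilon)^{1/2}$. Then
$A=\tr(X^\top X+\epsilon I_m)^{p/2}$ is smooth and bounded away from zero, and
\[
G:=\frac1p\nabla A=U\diag(s_ir_i^{p-2})V^\top
=X(X^\top X+\epsilon I_m)^{p/2-1}.
\]
The map $W\mapsto W^{p/2-1}$ is bounded and Lipschitz on
$\{W\succeq\epsilon I_m\}$, so $G$ and its first derivatives grow at most
polynomially.

\begin{lemma}\label{smooth}
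For every $X$, we have $\|G\|_\F^2\le C$ and $\dv G\ge D$.
\end{lemma}

\begin{proof}
The first bound follows from $s_i\le r_i$. For the second, take
$f(s)=(s^2+\epsilon)^{p/2}/p$ in Proposition~\ref{laplace}. Then
\[
f''(s_i)\ge(p-1)r_i^{p-2},\qquad
\frac{f'(s_i)}{s_i}=r_i^{p-2},\qquad
s_if'(s_i)=r_i^p-\epsilon r_i^{p-2}.
\]
Since $s_i^2-s_j^2=r_i^2-r_j^2$ and $-\epsilon r^{p-2}$ is nondecreasing in $r$,
the $(i,j)$ term in Proposition~\ref{laplace} is at least $K_{ij}$. Hence
$\dv G\ge D$ almost everywhere, and everywhere by continuity.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{minimax}}

\begin{proof}
Proposition~\ref{stein} applies to $g=\alpha G/A$. By $\nabla A=pG$ and
Lemmas~\ref{key} and~\ref{smooth},
\[
\|g\|_\F^2-2\dv g
=\frac{\alpha}{A^2}\big\{(\alpha+2p)\|G\|_\F^2-2A\dv G\big\}
\le\alpha(\alpha-2c_p)\frac{C}{A^2}\le0 .
\]
So $X-g(X)$ has risk at most $nm$. It converges almost surely to
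$\hat M_{p,\alpha}$ as $\epsilon\downarrow0$, and Fatou's lemma gives the same
bound for the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{sure}}

\begin{proof}
The hypothesis reads $\kappa\ge2(2-p)+4(p-1)_+/m$, so $\kappa>0$. By
\eqref{integral}, $D$ is smooth, positive and nonincreasing in each $r_i$. It is
also homogeneous of degree $p-2$. Writing $\partial_i=\partial/\partial r_i$, we
obtain from Euler's identity
\begin{equation}\label{euler}
\sum_i r_i\partial_i\log D=p-2,\qquad\text{with every term nonpositive.}
\end{equation}

Put $a=D/C$ and $g=aG$. Proposition~\ref{stein} applies to $g$. Indeed, $r$ is a
Lipschitz function of $X$ with $r_i\ge\sqrt\epsilon$, the function $D$ is
bounded on this range, $1/C\le r_1^{2-2p}$, and \eqref{euler} gives
$|r_i\partial_i\log a|\le(2-p)+|2p-2|$.

Let a dot denote the derivative in the direction $G$, at a matrix with positive
distinct singular values. In this direction $U$ and $V$ stay fixed and
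$\dot s_i=s_ir_i^{p-2}$. Thus $w_i:=\dot r_i/r_i=s_i^2r_i^{p-4}$ satisfies
$0\le w_i\le r_i^{p-2}\le B$. It follows that
\[
\frac{\dot D}{D}=\sum_i w_i\,r_i\partial_i\log D\ge-(2-p)B,
\qquad
\frac{\dot C}{C}=\frac{2(p-1)}{C}\sum_i w_ir_i^{2p-2}\le\frac{2(p-1)_+}{m}B .
\]
The first bound uses \eqref{euler}. The second is immediate for $p\le1$, and for
$p>1$ it follows from Chebyshev's inequality for $r_i^{p-2}$ and $r_i^{2p-2}$.
By Lemma~\ref{smooth} and $aC=D$,
\begin{align*}
\|g\|_\F^2-2\dv g
&=a^2\|G\|_\F^2-2a\dv G-2\dot a
\le-a\Big(D+\frac{2\dot D}{D}-\frac{2\dot C}{C}\Big)\\
&\le-aB\Big\{\kappa-2(2-p)-\frac{4(p-1)_+}{m}\Big\}\le0 ,
\end{align*}
where we also used $D\ge\kappa B$. Hence $X-g(X)$ has risk at most $nm$. It
converges almost surely to $\hat M_p^*$ as $\epsilon\downarrow0$, and Fatou's
lemma finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{harmonic}}

\begin{proof}
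By $\nabla A=pG$ and Lemmas~\ref{key} and~\ref{smooth},
\[
\Delta A^{-\alpha/p}
=\alpha A^{-\alpha/p-2}\big\{(\alpha+p)\|G\|_\F^2-A\dv G\big\}
\le\alpha(\alpha-c_p)A^{-\alpha/p-2}C\le0 .
\]
So the smooth functions $A^{-\alpha/p}$ are superharmonic. As
$\epsilon\downarrow0$ they increase to $\pi_{p,\alpha}$, which is finite away
from the origin. The limit is therefore lower semicontinuous, and it inherits
the spherical mean inequality by monotone convergence.
\end{proof}

\end{document}
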